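# On the randomness needed by sampling-based methods for multi-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which forward sampling procedures make stochastic dual dynamic programming (SDDP) converge. We consider exact SDDP with a full backward pass, Lipschitz problems with at most $q$ outcomes per stage and $n\ge q+5$ state variables, and procedures that do not look at the problem. The lower bound converges almost surely on every convex problem if and only if, almost surely,
$$\sum_k\ \min_\lambda\ \Pr(\text{scenario }\lambda\text{ is sampled in iteration }k\mid\text{earlier samples})=\infty .$$
The same condition is necessary and sufficient for convergence in probability that is uniform over linear problems of a given scale. The worst-case number of iterations is determined, up to a polynomial change of parameters, by a game of predicting the samples. Our lower bounds hold for every choice of primal and dual solutions. In particular, visiting the scenarios one at a time in a fixed cyclic order fails to converge on some convex problem with seven state variables. On a linear problem of polynomial size with four state variables, lexicographic order needs exponentially many iterations to reach a fixed accuracy, while independent sampling needs polynomially many.

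## 1 Introduction

The SDDP algorithm of Pereira and Pinto [15] simulates a policy along a few scenarios and improves it by adding cuts at the states visited. The user must decide how those scenarios are chosen. Independent sampling is the usual choice, but more evenly spread samples are a natural alternative (see [7], [9]).

Philpott and Guan [16] gave a very weak sufficient condition for linear problems. With a full backward pass, it is enough that each scenario be visited infinitely often. No independence is required, and they point out that repeated enumeration of the scenarios qualifies. Their proof rests on the finiteness of the set of possible cuts, so it gives neither a result for convex problems nor a useful rate. Later results of these two kinds assume some form of independence, or choose scenarios by inspecting the current approximations. This leaves open whether independence is only a convenience in the proofs.

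We show that a form of it is necessary, and we identify that form exactly. Let $\pi_k(\lambda)$ be the conditional probability, given the earlier samples, that scenario $\lambda$ is sampled in iteration $k$. The condition in [16] amounts to $\min_\lambda\sum_k\pi_k(\lambda)=\infty$. Suppose that the sampling does not depend on the problem, and that the state dimension exceeds the number of outcomes per stage by at least five. Then convergence on all Lipschitz convex problems is equivalent to
$$\sum_k\min_\lambda\pi_k(\lambda)=\infty\quad\text{almost surely},$$
and so is uniform convergence on linear problems of a given scale (Theorem 6). Under the same assumptions we characterize the procedures for which the iteration count is polynomial in the horizon and the inverse accuracy (Theorem 7).

The main work is the proof of necessity. A sequence of scenarios fixed in advance cannot react to the algorithm, but the algorithm can react to the sequence. We show that the cuts can record all past samples in the first-stage decision, and that the policy can then carry out any given rule for predicting the next sample. It moves its losses into the scenarios that it expects not to be sampled, and so does not learn about them. Every decision and every cut in the construction is uniquely determined, so no tie-breaking rule prevents this.

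Section 2 defines the problems and the algorithm. Section 3 reviews earlier work and proves the characterization. Section 4 applies it to particular procedures, bounds from below the number of random bits that SDDP needs, and gives an example of polynomial size.

## 2 Multistage Benders decomposition

A problem has stages $t=1,\dots,T$, states $x_t\in X_t$, and random outcomes $\xi_2,\dots,\xi_T$. Put
$$(\mathcal B_tV)(x)=\mathbb E\min_{x'\in X_t}\{f_t(x,x',\xi_t)+V(x')\},\qquad V_T=0,\qquad V_{t-1}=\mathcal B_tV_t .$$
The optimal value is $v^*=\min_{X_1}(f_1+V_1)$. We make the following assumptions.

(A1) The $\xi_t$ are independent, and each takes finitely many values, all with positive probability.

(A2) Each $X_t$ is a nonempty compact convex subset of $[-1,1]^n$. Stages with fewer state variables are padded with zeros.

(A3) The cost $f_1$ is continuous, convex and nonnegative on $X_1$. For $t\ge2$, $f_t(\cdot,\cdot,\xi)$ is finite and convex, is nonnegative on $X_{t-1}\times X_t$, and is 1-Lipschitz in its first argument for the norm $\|\cdot\|_1$.

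(A4) $V_t\le1$ on $X_t$.

The constants 1 only fix the units. We call the problem *linear* if the $X_t$ are polytopes and the costs are maxima of finitely many affine functions. A linear problem has the form used in [16]: write each cost with an epigraph variable, include the inequalities for all outcomes, and let the random right-hand side relax by a large constant those of the outcomes that did not occur.

A *scenario* is a value of $(\xi_2,\dots,\xi_{T-1})$. Leaving out stages with a single outcome, we write it as $\lambda=(\omega_1,\dots,\omega_D)$, where $D\ge1$ and each $\omega_i$ has at most $q$ values. The set of scenarios is $\Omega$ and their distribution is $P$. A *node* of depth $i$ is an initial segment $h=(\omega_1,\dots,\omega_i)$. A *problem on $\Omega$* is a problem with these scenarios and $T\le D+4$.

We start from $V_t^0=0$, keep $V_T^k=0$, and repeat the following for $k=1,2,\dots$.

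**SDDP**

*Step 1 (Sampling).* Choose a nonempty set $S_k\subseteq\Omega$.

*Step 2 (Forward pass).* Along each scenario in $S_k$, solve the stage problems in order, with $V_t^{k-1}$ in place of $V_t$.

*Step 3 (Backward pass).* For $t=T-1,\dots,1$, at each stage-$t$ state visited in Step 2, compute an affine function supporting $\mathcal B_{t+1}V_{t+1}^k$ at that state. Let $V_t^k$ be the maximum of $V_t^{k-1}$ and these *cuts*.

The slopes of the cuts lie in $[-1,1]^n$, and $0\le V_t^{k-1}\le V_t^k\le V_t$ on $X_t$. The lower bounds
$$L_k=\min_{X_1}(f_1+V_1^k)$$
are therefore nondecreasing and at most $v^*$.

A *run* is an execution with any choice of minimizers and cuts. A *solver* is a deterministic rule that makes these choices from the data of the stage problem, including its current cuts. A *sampling procedure* is a probability law for $(S_1,S_2,\dots)$ that is the same for all problems on $\Omega$. It may be deterministic. Write
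$$\pi_k(\lambda)=\Pr(\lambda\in S_k\mid S_1,\dots,S_{k-1}).$$

By Lévy's extension of the Borel–Cantelli lemmas [18, Theorem 12.15], up to a null set, infinitely many events of an adapted sequence occur exactly when their conditional probabilities have infinite sum. The condition of [16] can thus be written as the first of the following two properties.

**Forward Pass Sampling Property (FPSP):** $\min_\lambda\sum_k\pi_k(\lambda)=\infty$ almost surely.

**Unpredictable Sampling Property (USP):** $\sum_k\min_\lambda\pi_k(\lambda)=\infty$ almost surely.

We need two estimates. Fix a solver and $\delta\in(0,1]$. Call a scenario *$\delta$-bad after iteration $k$* if a forward pass along it, using the functions $V_t^k$, reaches a state $x_t$ with
$$r_t:=(\mathcal B_{t+1}V_{t+1}^k)(x_t)-V_t^k(x_t)>\delta .$$
The first estimate is a stopped version of the residual argument in [5] and [11].

**Lemma 1** *If $A$ is the set of scenarios that are $\delta$-bad after iteration $k$, then $v^*-L_k\le T\delta+P(A)$.*

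**Proof.** Simulate the policy under the true distribution, and let $e_t=V_t(x_t)-V_t^k(x_t)\in[0,1]$. Then $v^*-L_k\le e_1$ and $e_T=0$. Using $x_{t+1}$ as a feasible decision in the definition of $V_t$ gives
$$e_t\le r_t+\mathbb E[e_{t+1}\mid \xi_2,\dots,\xi_t].$$
Apply this repeatedly, stopping at the first $t$ with $r_t>\delta$, or at $T$ if there is none. The residuals collected sum to at most $T\delta$. The final term is at most 1, and is zero outside $A$. ■

The second estimate is a volume argument. It uses a smoothing similar to that in Dudley's approximation of convex bodies [4].

**Lemma 2** *For each $t$, at most $2(9n)^{n/2}\delta^{-1-n/2}$ iterations add a cut that exceeds $V_t^{k-1}$ by more than $\delta$ somewhere in $X_t$.*

**Proof.** Let $E_k(y)=\min_{x\in X_t}\{V_t^k(x)+\frac12|x-y|^2\}$. These functions increase with $k$, and $E_k\le E_0+1$. Suppose that a new cut $\ell$ with slope $a$ satisfies $\ell(x)>V_t^{k-1}(x)+\delta$. For any vector $e$,
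$$E_k(x+a+e)\ge \ell(x)+\tfrac12|a|^2+a^\top e,\qquad E_{k-1}(x+a+e)\le V_t^{k-1}(x)+\tfrac12|a+e|^2 .$$
The difference is at least $\delta/2$ when $\|e\|_\infty\le\sqrt{\delta/n}$. Hence the integral of $E_k$ over $[-3,3]^n$ increases by at least $\frac\delta2(2\sqrt{\delta/n})^n$. Its total increase is at most $6^n$. ■

## 3 Convergence and prediction

### 3.1 Previous results

The early convergence proofs in [2] and [12] rely on an unstated independence assumption. Philpott and Guan [16] identified it and avoided it for linear problems by counting cuts. For convex problems, Girardeau, Leclère and Philpott [8] proved almost sure convergence under an independence condition on the selection of nodes. They explain the danger that it excludes: a node might be updated only when its state lies in a particular region. Lemma 5 below shows that SDDP itself can create this situation, even when the selection ignores the state.

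Lan [10], Zhang and Sun [20], and Forcier and Leclère [6] obtained iteration bounds that are polynomial in $T$, for fixed $n$, when the algorithm chooses the scenario adaptively. Leclère [11] recently proved such a bound for independent sampling from $P$. Our sufficiency proof follows his approach.

The closest lower bounds are the classical example for Kelley's method [14, Section 3.3], which uses an unfavourable choice among tied minimizers, and a bound of order $\varepsilon^{1-n/2}$ for certified termination of the algorithm in [20]. From these we borrow the idea of hiding many pieces of a function at points in convex position. We know of no published necessary and sufficient condition on the sampling procedure for convergence on convex problems, or for a rate.

### 3.2 From problems to predictors

A *history* is a finite, possibly empty, sequence $H=(S_1,\dots,S_k)$ of nonempty subsets of $\Omega$. We write $HS$ for $H$ followed by $S$.

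A *predictor of level $p>0$* assigns to each history a set $A(H)\subseteq\Omega$ with $P(A(H))\ge p$. This is a guess that the next sample will miss $A(H)$. The predictor is *hit* in iteration $k$ if $S_k$ meets $A(S_1,\dots,S_{k-1})$. These notions involve no optimization problem.

For $\varepsilon\in(0,1]$ put
$$M(\varepsilon)=\left\lceil 2(D+4)(9n)^{n/2}\bigl(2(D+4)/\varepsilon\bigr)^{1+n/2}\right\rceil .$$

**Lemma 3** *For every problem on $\Omega$ and every solver, there is a predictor of level $\varepsilon/2$ with the following property. Whenever $v^*-L_K>\varepsilon$, it has been hit at most $M(\varepsilon)$ times in the first $K$ iterations.*

**Proof.** Let $\delta=\varepsilon/(2T)$. A history $H$ of length $k$ determines the cuts. If $v^*-L_k>\varepsilon$, let $A(H)$ be the set of $\delta$-bad scenarios, which has probability at least $\varepsilon/2$ by Lemma 1. Otherwise let $A(H)=\Omega$.

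If $v^*-L_K>\varepsilon$, the first case applies throughout the first $K$ iterations. A hit in iteration $k$ means that the forward pass visits a state with residual greater than $\delta$. Since $V_{t+1}^k\ge V_{t+1}^{k-1}$, the cut computed there exceeds $V_t^{k-1}$ by more than $\delta$. Now sum the bound of Lemma 2 over the stages. ■

**Lemma 4** *Suppose that the conditional probability of a hit in iteration $k$ is at least $\mu_k=\mu_k(S_1,\dots,S_{k-1})$. Then the number $J_K$ of hits in $K$ iterations satisfies*
$$\Pr\Bigl(J_K\le m,\ \sum_{k\le K}\mu_k\ge s\Bigr)\le2^me^{-s/2}.$$

**Proof.** Since $1-\mu/2\le e^{-\mu/2}$, the process $2^{-J_K}\exp(\frac12\sum_{k\le K}\mu_k)$ is a supermartingale starting at 1. Apply Markov's inequality. ■

### 3.3 From predictors to problems

We now prove a converse to Lemma 3. Say that a predictor has *width* $r$ if the values of each $\omega_i$ can be split into at most $r$ groups so that membership of every $A(H)$ depends only on the groups. Every predictor has width $q$.

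**Lemma 5** *There is an absolute constant $c_0>0$ with the following property. Take a predictor of level $p$ and width $r$, integers $m\ge0$ and $n\ge r+5$, and $K\in\{1,2,\dots,\infty\}$. Then there is a problem on $\Omega$ with $n$ state variables, linear if $K$ is finite, such that*
$$v^*-L_k>c_0\,p\,(m+1)^{-2/(n-2)}$$
*for every history of length $k\le K$ containing at most $m$ hits, and for every run on that history.*

The problem offers fair bets on the outcomes and penalizes a final wealth below $p/2$. No policy escapes the penalty on average, but one betting rule escapes it in all scenarios outside $A(H)$. Very small costs record $H$ in the first-stage decision and make the algorithm follow that rule. The penalty is covered by $m+1$ separate pieces, and a hit reveals only one of them.

**Proof.** We use states in $[-3,3]^n$ and rescale at the end.

*Step 1: Labels for nodes and histories.* For $a\in\mathbb R^d$ define the point $\hat a=(a,|a|^2)$ and the affine function
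$$\Delta_a(z,z')=z'-2a^\top z+|a|^2 .$$
Thus $\Delta_a(\hat z)=|a-z|^2$.

Identify the values of each $\omega_i$ with distinct elements of $\{1-q,3-q,\dots,q-1\}$. Give the node $h=(\omega_1,\dots,\omega_i)$ the label $u_h=\sum_{j\le i}\omega_jq^{-j}\in(-1,1)$. Distinct nodes of equal depth satisfy $(u_h-u_g)^2\ge\rho:=q^{-2D}$. With $a=\omega q^{-i}$, define the affine map
$$F_{i,\omega}(U_1,U_2)=(U_1+a,\ U_2+2aU_1+a^2).$$
For $h$ of depth $i-1$, direct substitution gives
$$F_{i,\omega}(\hat u_h)=\hat u_{h\omega},\qquad \Delta_{u_{h\omega}}\circ F_{i,\omega}=\Delta_{u_h}. \tag{1}$$

Choose $\alpha_\lambda\in(0,\frac14)$ so that the numbers $P(\lambda)\alpha_\lambda$ are algebraically independent over $\mathbb Q$. Let $\sigma_0$ be the smallest of these numbers, and let $\sigma(S)=\sum_{\lambda\in S}P(\lambda)\alpha_\lambda<\frac14$. Label histories by
$$y_\emptyset=1,\qquad y_{HS}=-\sigma(S)\,y_H^3 .$$
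For $H=(S_1,\dots,S_k)$ we have $|y_H|=\prod_j\sigma(S_j)^{3^{k-j}}$. The $\sigma(S)$ are pairwise nonproportional linear forms in algebraically independent numbers. By unique factorization, $|y_H|$ determines the exponent of each $\sigma(S)$, and the ternary digits of these exponents determine $H$. So the labels are distinct.

They are also nonzero, and they accumulate only at 0, since $|y_H|\le4^{-k}$ and there are finitely many histories of each length. Hence
$$g_H:=\inf_{H'\ne H}(y_H-y_{H'})^2>0 .$$
Let $\tau_H(y)=y_H^3y-\frac34y_H^4$ be the tangent to $y^4/4$ at $y_H$. If $H'$ strictly extends $H$, then $|y_{H'}|\le|y_H|/4$, so
$$-y_H^4\le\tau_H(y_{H'})\le-\tfrac12y_H^4 . \tag{2}$$

Finally, choose $s_0,\dots,s_m$ in the unit ball of $\mathbb R^{n-2}$ with mutual distances at least $(m+1)^{-1/(n-2)}$. A maximal set with this separation has enough points, by comparison of volumes. Put
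$$\theta=\tfrac18(m+1)^{-2/(n-2)},\qquad\gamma=\min\{\rho,\ \theta p/28\}.$$

*Step 2: The problem.* In the following definitions, $H$ ranges over histories of length at most $K$. There are $D+4$ stages.

- Stage 1 chooses $Y$ in the closed convex hull of the points $\hat y_H$, at cost $\frac\gamma2\Delta_1(Y)$.

- Stage $i+2$, for $i=0,\dots,D$, observes $\omega_i$ if $i\ge1$. It chooses $(U',Y',w')\in[-3,3]^5$ and a bet $b'\in[-1,1]^r$. The bet assigns a payoff $b'(\omega)$ to each group of values of $\omega_{i+1}$ and must have mean zero. For $i=D$ we require $b'=0$. The incoming state defines a *target*
$$(\bar U,\bar Y,\bar w)=\begin{cases}(0,\ Y,\ 0),&i=0,\\ (F_{i,\omega_i}(U),\ Y,\ w+b(\omega_i)),&i\ge1.\end{cases}$$
The cost is
$$3\|(U',Y',w')-(\bar U,\bar Y,\bar w)\|_1+\Gamma(\bar U,\bar Y,b'),$$
with an extra term $\gamma(3+Y_1)$ when $i=0$.

- Stage $D+3$ chooses $w'\in[-3,3]$ and $Z\in\operatorname{conv}\{\hat s_0,\dots,\hat s_m\}$, at cost $3|w'-w|+\Gamma(U,Y,Z)+C(U,Y)$.

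- Stage $D+4$ has no decision and costs $G(w,Z)$.

Here
$$C(U,Y)=\max\Bigl\{0,\ \sup_{\lambda,H}\bigl[\gamma\alpha_\lambda\tau_H(Y_1)-\Delta_{u_\lambda}(U)\bigr]\Bigr\},$$
$$G=\max\{0,\ \theta(p/2-w),\ G_0,\dots,G_m\},\qquad G_j(w,Z)=2\theta(p/2-w)-\Delta_{s_j}(Z).$$
The function $\Gamma$, which depends on the stage, steers the choice of the bet or of $Z$:
$$\Gamma(U,Y,a)=\sup_{H,h}\ \kappa_H\Bigl[\|a-a_{H,h}\|_\infty-R_H\bigl(\Delta_{u_h}(U)+\Delta_{y_H}(Y)\bigr)\Bigr]_+ .$$
We take $R_H=4/\min\{\rho,g_H\}$. The weights $\kappa_H\in(0,1/(TR_H)]$ are chosen in Step 4.

At stage $i+2$, $h$ ranges over nodes of depth $i$, and the *prescribed action* is the bet
$$a_{H,h}(\omega)=P(A(H)\mid h)-P(A(H)\mid h\omega),$$
or zero if $i=D$. This bet is feasible because the predictor has width $r$. At stage $D+3$, $h$ ranges over scenarios and $a_{H,h}=\hat s_{j(H)}$, where $j(H)$ is the number of hits in $H$, capped at $m$.

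All costs are convex, and they are nonnegative on the state sets. The problem is linear if $K$ is finite. The costs are Lipschitz in the incoming state with an absolute constant. The functions $V_t$ are also bounded by an absolute constant: one can move at bounded cost to a state $(\hat u_h,\hat y_\emptyset,0,0)$ and then follow the targets with zero bets, paying at most $1/T$ per stage for $\Gamma$. So (A1)–(A4) hold after states and costs are divided by absolute constants.

Under any policy, the final wealth is the sum of the payoffs, which have mean zero, and the deviations of $w'$ from its targets. These deviations cost 3 per unit, and $G\ge\theta(p/2-w)$. Therefore
$$v^*\ge\theta p/2 . \tag{3}$$

*Step 3: Local form of the costs.* Call $(\hat u_h,\hat y_H)$ the *anchor* of $(h,H)$. Below, "near" means within a positive distance that may depend on $H$ but does not depend on any of the weights $\kappa$.

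At this anchor, for $(h',H')\ne(h,H)$ with $h'$ of the same depth as $h$, the function $\Delta_{u_{h'}}+\Delta_{y_{H'}}$ is at least both $\min\{\rho,g_H\}$ and $\min\{\rho,g_{H'}\}$. It keeps at least half its value within $\|\cdot\|_\infty$-distance $\min\{\rho,g_H\}/12$ of the anchor. Since $\|a-a_{H',h'}\|_\infty\le2$, the corresponding term of $\Gamma$ vanishes there. Thus, for every feasible $a$,
$$\Gamma=\kappa_H\|a-a_{H,h}\|_\infty\ \text{ at the anchor},\qquad 0\le\Gamma\le4\kappa_H\ \text{ near it}. \tag{4}$$

The label $y_H$ is isolated, $y^4/4$ is strictly convex, and $\gamma\le\rho$. It follows that
$$C(U,Y)=\gamma\alpha_\lambda\tau_H(Y_1)-\Delta_{u_\lambda}(U)\quad\text{near the anchor of }(\lambda,H). \tag{5}$$

For a history $H$ and a sample $S$, define the *ideal cut* at node $h$ by
$$\ell_h^{H,S}(U,Y)=\sum_{\lambda\in S}P(\lambda\mid h)\bigl[\gamma\alpha_\lambda\tau_H(Y_1)-\Delta_{u_h}(U)\bigr].$$
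It is zero if no scenario in $S$ passes through $h$. By (1), for $h$ of depth $i-1$,
$$\mathbb E\,\ell^{H,S}_{h\omega_i}(F_{i,\omega_i}(U),Y)=\ell_h^{H,S}(U,Y). \tag{6}$$
At the anchor of $(h,H)$, every bracket in $\ell_h^{H,S}$ is positive, and every bracket in $\ell_g^{H,S}$ is negative for the other nodes $g$ of that depth. Hence
$$\ell_h^{H,S}\ge0\ge\ell_g^{H,S}\quad\text{near the anchor of }(h,H). \tag{7}$$

The ideal first-stage cut is
$$\ell_*^{H,S}(Y)=\gamma(3+Y_1)+\ell_\emptyset^{H,S}(0,Y)=\gamma\bigl(3+Y_1+\sigma(S)\tau_H(Y_1)\bigr).$$
The labels were chosen so that
$$\tfrac\gamma2\Delta_1+\ell_*^{H,S}=\tfrac\gamma2\Delta_{y_{HS}}+\text{constant}. \tag{8}$$

*Step 4: The runs.* Put
$$\eta_H=\tfrac\gamma8\min\bigl\{\sigma_0y_H^4,\ \min_S g_{HS}\bigr\}.$$
We claim that, if each $\kappa_H$ is small enough, the following hold in any iteration with earlier history $H$ and sample $S$ such that $HS$ has length at most $K$ and at most $m$ hits.

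(i) The first-stage decision is $\hat y_H$. All later decisions equal their targets and prescribed actions.

(ii) Each cut added to the approximation of $V_{D+3}$ is zero or $G_{j(H)}$. The second case occurs only if the iteration is a hit.

(iii) Every other cut differs from its ideal cut by at most $\eta_H$ on the whole cube $[-3,3]^n$.

We use induction on the iteration.

*First stage.* If $H$ is empty, there are no cuts and $\hat y_\emptyset$ is the unique minimizer. Otherwise write $H=H'S'$, and let $\ell$ be the latest first-stage cut. By (8) and (iii), the affine function $f_1+\ell$ is larger at every other lifted label than at $\hat y_H$, by at least
$$\gamma g_H/2-2\eta_{H'}\ge\gamma g_H/4 .$$
So $\hat y_H$ is its unique minimizer on $X_1$.

We check that $\ell$ is the highest cut at $\hat y_H$. It is positive there. An older cut was made with a pair $(H'',S'')$ satisfying $|y_{H'}|\le\sigma(S'')|y_{H''}|$. By (2),
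$$\ell_*^{H',S'}(\hat y_H)-\ell_*^{H'',S''}(\hat y_H)\ge\gamma\bigl(\tfrac12\sigma(S'')y_{H''}^4-y_{H'}^4\bigr)\ge\tfrac\gamma4\sigma_0y_{H''}^4\ge\eta_{H'}+\eta_{H''}.$$
The first-stage approximation thus equals $\ell$ at $\hat y_H$ and is at least $\ell$ elsewhere. Hence $\hat y_H$ is the unique first-stage solution. Its value is at most $2\gamma+4\gamma+\eta_{H'}$, so
$$L_k\le7\gamma,\quad\text{where }k\text{ is the length of }H. \tag{9}$$

*Forward pass.* Cuts satisfying (ii) or (iii) have partial derivatives of magnitude less than 3. So the stage problems choose their targets exactly whenever these lie in the cube.

Consider a cut made at a node after an earlier history $H'$. By (2), its ideal value at any anchor of $H$ is at most $-\gamma\sigma_0y_{H'}^4/2\le-4\eta_{H'}$. Its actual value there is at most $-3\eta_{H'}$, for all $w$ and $b$. Since its slopes are bounded,
$$\text{all node cuts from earlier iterations are negative near the anchors of }H. \tag{10}$$
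By (1), the forward pass moves from anchor to anchor. The approximate future cost is zero there, so (4) forces the prescribed bets.

At stage $D+3$, the only nonzero cuts are functions $G_j$ with $j<j(H)$. For $j'\ne j$ and $|w|\le3$,
$$G_j(w,\hat s_{j'})\le7\theta-8\theta<0. \tag{11}$$
So the approximation, which is nonnegative, vanishes at $Z=\hat s_{j(H)}$, and (4) forces this choice. This proves (i).

*Backward pass, last stage.* The payoffs telescope, and the final wealth is
$$w=P(A(H))-\mathbf 1\{\lambda\in A(H)\}.$$
If $\lambda\notin A(H)$, then $w\ge p$ and $G$ vanishes in a neighbourhood of the trial point. If $\lambda\in A(H)$, then $w\le0$ and $G=G_{j(H)}$ in a neighbourhood. This proves (ii).

A hit implies $j(H)<m$, so $G_m$ is never added. By (11), the updated approximation still vanishes at $Z=\hat s_m$.

*Backward pass, other stages.* We use an elementary fact. Suppose that a convex function is within $e$ of an affine function $\ell$ on a $\|\cdot\|_\infty$-ball of radius $\zeta$ centred in $[-3,3]^n$. Then the slope of any supporting function at the centre differs from that of $\ell$ by at most $2e/\zeta$ in $\|\cdot\|_1$. The supporting function is therefore within $e(1+12/\zeta)$ of $\ell$ on the cube.

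In what follows, the constants in $O(\cdot)$ may depend on $H$, but not on the weights or the run. Near the trial state of a scenario $\lambda\in S$, the optimal value of stage $D+3$ is at least $C$. Choosing $Z=\hat s_m$ shows that it is at most $C+4\kappa_H$. By (5), the new cut is $\ell_\lambda^{H,S}+O(\kappa_H)$ on the cube.

Suppose that the new cuts at depth $i$ are within $O(\kappa_H)$ of their ideals, and that $\kappa_H$ is small enough for this error to be at most $\eta_H$. Let $h$ be a sampled node of depth $i-1$. For incoming states near its trial state, the target for each outcome $\omega$ lies in the cube and is near the anchor of $(h\omega,H)$. It is chosen exactly. By (7) and (10), the approximation there is $\ell_{h\omega}^{H,S}+O(\kappa_H)$ for every bet. This includes children that were not sampled.

By (4) and (6), the expected optimal value is then $\ell_h^{H,S}+O(\kappa_H)$ near the trial state. So the new cut at $h$ is $\ell_h^{H,S}+O(\kappa_H)$ on the cube. The same argument for stage 2 gives the first-stage cut $\ell_*^{H,S}+O(\kappa_H)$.

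For each $H$ there are finitely many samples and nodes, so (iii) holds once $\kappa_H$ is small enough. The required bound does not involve the other weights, so all of them can be fixed in advance. This completes the induction.

The proof of (9) uses only the iterations in $H$, so (9) holds for every history in the statement. Together with (3), it gives $v^*-L_k\ge\theta p/4$. Rescaling proves the lemma. ■

### 3.4 The characterization

**Theorem 6** *Let $n\ge q+5$, and consider problems on $\Omega$ with $n$ state variables satisfying (A1)–(A4). For any sampling procedure, the following are equivalent.*

*(a) USP holds.*

*(b) For every problem and every solver, $L_k\to v^*$ almost surely.*

*(c) For every $\varepsilon>0$, $\Pr(v^*-L_K>\varepsilon)\to0$ as $K\to\infty$, uniformly over linear problems and solvers.*

*If USP fails, then (b) and (c) fail even if the solver is chosen to suit the problem. Condition (a) implies (b) and (c) for every $n$.*

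**Proof.** Let $\mu_k=\min_\lambda\pi_k(\lambda)$. Every predictor is hit with conditional probability at least $\mu_k$. Lemmas 3 and 4 give, for every problem and solver, every $\varepsilon\in(0,1]$ and every $s$,
$$\Pr(v^*-L_K>\varepsilon)\le2^{M(\varepsilon)}e^{-s/2}+\Pr\Bigl(\sum_{k\le K}\mu_k<s\Bigr).$$
Under USP, letting $K\to\infty$ and then $s\to\infty$ proves (c). It also proves (b), because $L_k$ is monotone.

Suppose that USP fails. Let the predictor name a single scenario attaining the minimum in $\mu_k$. It has level $p=\min_\lambda P(\lambda)$, and its conditional probability of being hit is exactly $\mu_k$. By Lévy's theorem, it is hit only finitely often with positive probability. So for some $m$, it is hit at most $m$ times in total with some probability $\beta>0$.

Lemma 5 with $K=\infty$ now contradicts (b). For each finite $K$, it gives a linear problem whose gap exceeds $c_0p(m+1)^{-2/(n-2)}$ with probability at least $\beta$, which contradicts (c). Both conclusions hold for every run. ■

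For the quantitative version, fix a sampling procedure and define two numbers, either of which may be infinite.

- $N(\varepsilon)$ is the least $K$ such that $\Pr(v^*-L_K>\varepsilon)\le\frac12$ for every linear problem on $\Omega$ with $n$ state variables and every solver.
- $W(m,p)$ is the least $K$ such that every predictor of level $p$ is hit more than $m$ times in $K$ iterations with probability at least $\frac12$.

**Theorem 7** *Let $n\ge q+5$. For all $\varepsilon,p\in(0,1]$ and integers $m\ge0$,*
$$N(\varepsilon)\le W\bigl(M(\varepsilon),\varepsilon/2\bigr),\qquad W(m,p)\le N\bigl(c_0\,p\,(m+1)^{-2/(n-2)}\bigr).$$
*In particular, fix $q$ and $n\ge q+5$, and take a scenario set and a sampling procedure for each $D$. Then $N$ is bounded by a polynomial in $D$ and $1/\varepsilon$ if and only if $W$ is bounded by a polynomial in $D$, $m$ and $1/p$.*

**Proof.** The first inequality follows from Lemma 3. If $K<W(m,p)$, some predictor of level $p$ is hit at most $m$ times in $K$ iterations with probability greater than $\frac12$. Lemma 5 turns it into a linear problem on which $K$ iterations are insufficient. This proves the second inequality. For fixed $n$, both changes of parameters are polynomial. ■

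**Remark 3.1:** For fixed $D$ and $n$, it is sufficient to hit each predictor of level $\varepsilon/2$ on the order of $\varepsilon^{-n/2-1}$ times. It is necessary to hit each predictor of level $\frac12$ on the order of $\varepsilon^{-n/2+1}$ times.

## 4 Discussion

Suppose that, given the past, each $S_k$ contains a scenario with distribution $P$. This covers independent sampling, and also Latin hypercube or quasi-Monte Carlo batches that are randomized afresh in every iteration. Lemma 4 gives $W(m,p)\le\lceil2(m+1)/p\rceil$. Lemma 3 then gives, for every fixed $n$, the polynomial dependence on the horizon found in [11]. Enumerating the scenarios in a fresh uniformly random order in each cycle also satisfies USP, because of the first draw of each cycle.

A fixed cyclic order satisfies FPSP but not USP. More generally, the accuracy that can be guaranteed is limited by the amount of randomness used, however many iterations are performed. Here seven state variables suffice for any $q$.

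**Corollary 8** *Let $n\ge7$, and let each $S_k$ be a single scenario. Split the values of $\omega_1$ into two groups, each of probability at least $p>0$.*

*(a) Suppose that the whole sequence $(S_k)$ is determined by a seed of $R\ge0$ bits. Then there is a convex problem on which, for every seed, every run and every $k$,*
$$v^*-L_k>c_0\,p\,(R+1)^{-2/(n-2)}.$$

*(b) Suppose that $(S_1,\dots,S_K)$ has Shannon entropy $R$ bits. Then there is a linear problem on which, with probability at least $\frac12$, every run has*
$$v^*-L_K>c_0\,p\,(2R+1)^{-2/(n-2)}.$$

**Proof.** We use the halving argument familiar from online learning [13]. In (a), give the seed the uniform distribution. Let the predictor name the scenarios whose first outcome lies in the group that is conditionally less likely to be sampled. It has level $p$ and width 2.

At a hit, the sample drawn had conditional probability at most $\frac12$. So a history $H$ contains at most $-\log_2\Pr(H)$ hits. In (a), this is at most $R$. In (b), it has mean $R$, so there are at most $\lfloor2R\rfloor$ hits with probability at least $\frac12$. Apply Lemma 5. ■

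Lemma 5 is a statement about individual histories. It therefore also gives a bound for rules that inspect the problem, and for full nested Benders decomposition, in which $S_k=\Omega$.

**Corollary 9** *For $n\ge6$ and every finite $K$, there is a linear problem on $\Omega$ such that $v^*-L_K>c_0(K+1)^{-2/(n-2)}$ for every choice of $S_1,\dots,S_K$ and every run.*

**Proof.** Apply Lemma 5 with $A(H)=\Omega$, $p=r=1$ and $m=K$. ■

The problems in Lemma 5 can be very large. Our last result shows that a small problem is enough when the scenarios do not repeat and just one of their outcomes is easy to predict.

**Theorem 10** *Let $\Omega=\{-1,1\}^D$ with the uniform distribution. Let $\phi:\{0,\dots,2^D-1\}\to\{-1,1\}$ be computed by a Boolean circuit with $s$ gates. There is a linear problem on $\Omega$ with four state variables, whose stage linear programs have total encoding length polynomial in $D$ and $s$, with the following property. Suppose that $S_k=\{\lambda_k\}$ for $k\le K$, that the $\lambda_k$ are distinct, and that $\lambda_k$ has first outcome $\phi(k-1)$. Then every run has $v^*-L_K\ge c_1$, where $c_1>0$ is an absolute constant.*

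**Proof.** The cuts will count the scenarios visited, and the first stage will feed this count to the circuit. We use the node labels of Lemma 5 with $q=2$. The scenario labels are then
$$y_k=(2k+1)2^{-D}-1,\qquad 0\le k<2^D .$$

We need a folding system of the kind used in [1] and [19]:
$$a_j\ge|z_{j-1}|,\qquad z_j=2a_j-1\quad(j=1,\dots,D),\qquad\Phi=\sum_{j=1}^D4^{1-j}\bigl(a_j-\tfrac14\bigr). \tag{12}$$
It has two properties.

First, let $\psi_i(z)=\max_h(2u_hz-u_h^2)$, with the maximum over nodes of depth $i$. The labels of depth $i+1$ are the numbers $(u_h\pm1)/2$, so
$$\psi_0=0,\qquad \psi_{i+1}(z)=|z|-\tfrac14+\tfrac14\psi_i(2|z|-1).$$
The right side increases with $|z|$, because the slopes of $\psi_i$ lie in $(-2,2)$. By induction, the minimum of $\Phi$ for a given $z_0$ is $\psi_D(z_0)$. Thus $\max_\lambda(-\Delta_{u_\lambda}(U))=\psi_D(U_1)-U_2$ is the value of a linear program with $O(D)$ variables and constraints.

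Second, impose $z_D=0$. Then all $|z_j|\le1$ and $\Phi\le1$. Summing the inequalities
$$z_{j-1}^2\le a_j^2=a_j-\tfrac14+\tfrac14z_j^2$$
with weights $4^{1-j}$ gives $\Phi\ge z_0^2$. Equality holds exactly when $a_j=|z_{j-1}|$ for all $j$. It is attainable for each $z_0=y_k$, and then $|z_j|\ge2^{-D}$ for $j<D$.

The first stage contains (12), with $z_0=y$ and $z_D=0$. It also has variables $\chi_j\in[0,1]$ satisfying
$$a_j-z_{j-1}\ge2^{-D}(1-\chi_j),\qquad a_j+z_{j-1}\ge2^{-D}\chi_j .$$
When $y=y_k$ and $\Phi=y^2$, the unique feasible $\chi$ is the binary vector recording the signs of the $z_{j-1}$. Since $z_{j-1}=\pm(z_j+1)/2$, a circuit of polynomial size computes $k$, and then $\phi(k)$, from $\chi$.

Encode this circuit in the standard way (compare [3]). Negation is $1-\chi$. A conjunction $e$ of $\chi$ and $\chi'$ satisfies $0\le e\le\min\{\chi,\chi'\}$ and $e\ge\chi+\chi'-1$. Binary inputs force the correct output, which we rescale to $w\in[-1,1]$.

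The state is $(U,y,w)\in[-3,3]^4$, with $U=0$ in the first stage. Put $\gamma=4^{-D}/16$. The first-stage cost is
$$\gamma\bigl(\Phi+(2-2^{1-D})y+2\bigr)\ge0 .$$
The stage observing $\omega_i$ has target $(F_{i,\omega_i}(U),y,w)$, except that $w$ is multiplied by $\omega_1$ when $i=1$. Its cost is three times the $\|\cdot\|_1$-distance from the target. A final stage costs
$$\max\Bigl\{0,\ \tfrac12-w,\ \max_\lambda\bigl[\gamma(5-4y)-\Delta_{u_\lambda}(U)\bigr]\Bigr\}.$$
As before, (A1)–(A4) hold after scaling by absolute constants. Since $\mathbb E\,\omega_1=0$, the argument for (3) gives $v^*\ge\frac12$.

Let $d_h^k=P(\{\lambda_1,\dots,\lambda_k\}\mid h)$. We show by induction that iteration $k$ adds, at each node $h$ of $\lambda_k$, the cut
$$d_h^k\bigl[\gamma(5-4y)-\Delta_{u_h}(U)\bigr]. \tag{13}$$
Suppose that this holds for the first $k<K$ iterations. The first-stage approximation is then $\gamma k2^{-D}(5-4y)$. Up to a constant, the first-stage objective is $\gamma(\Phi-2y_ky)$. Every minimizer has $y=y_k$ and $\Phi=y^2$, and hence $w=\phi(k)$.

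The cuts have partial derivatives of magnitude less than 3, so the targets are chosen exactly. Along $\lambda_{k+1}$, the final value of $w$ is $\phi(k)^2=1$. The last-stage cut is therefore (13), with $k+1$ in place of $k$.

Near $(U,y)=(\hat u_h,y_k)$, the bracket in (13) is positive for $h$ and negative for the other nodes of that depth. So, once the cuts at that depth are updated, the approximation there is the bracket multiplied by $d_h^{k+1}$. This includes nodes off $\lambda_{k+1}$, for which $d_h^{k+1}=d_h^k$. Averaging over the children and using (1) proves (13) at the preceding depth, and completes the induction.

It follows that $L_K\le5\gamma+9\gamma<\frac14$. ■

**Remark 4.1:** Theorem 10 applies to lexicographic enumeration with $K=2^D$. A complete sweep of the tree then leaves a constant gap. By Lemmas 3 and 4, independent sampling reaches any fixed accuracy on the same problem, with probability at least $\frac12$, in a number of iterations polynomial in $D$.

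**Remark 4.2:** Very little regularity is needed for this effect. Let $\omega_1$ alternate between its two values, and sample all other outcomes independently. The first $\lfloor2^{(D-1)/2}\rfloor$ scenarios are distinct with probability at least $\frac12$. Theorem 10 again gives an exponential lower bound.

**Remark 4.3:** These results are consistent with the finite convergence theorem of [16], since the linear problems in Lemma 5 depend on $K$. The passage from FPSP to USP resembles Ville's [17] replacement of frequency conditions on a sequence by the impossibility of betting successfully against it.

**Remark 4.4:** Our lower bounds are worst-case statements about $L_k$ for the algorithm of Section 2, which starts from the zero bound, solves its subproblems exactly and keeps all cuts. The constructions use very small coefficients, and we make no claim about their behaviour in fixed precision. We have not treated partial backward passes. For $n<q+5$, USP remains sufficient and Lemma 5 gives necessary conditions from predictors of width at most $n-5$, but we do not know the exact condition.
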